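# Explicit Least Change Secant Updates for Sparse and Symmetric Matrices: A Construction and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse and symmetric least change secant update in the Frobenius norm requires the solution of a linear system. Steihaug showed that the iterated projections for this system can be truncated without losing local superlinear convergence, but the secant equation is then given up. We show that one can avoid the system and keep the secant equation. For every symmetric sparsity pattern containing the diagonal, we find all inner products in which the system is diagonal for every step. This gives least change secant updates in closed form, which are locally and superlinearly convergent under the standard assumptions. If each row has at most $m$ elements, one of these norms is within a factor $\sqrt m$ of the Frobenius norm. A loss of this order is unavoidable. On some patterns, every sparse and symmetric secant update that uses the secant residual only within graph distance $\ell\ge1$ can multiply the Frobenius error by a constant times $1+\sqrt m/\ell$ in one step. This order is attained for every $\ell$.

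**Keywords:** Sparse and symmetric updates, iterated projections, secant equation, lower bounds

**Running Title:** Explicit Least Change Updates

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ have a sparse and symmetric Jacobian matrix, and suppose that we want to solve

$$F(x)=0. \tag{1.1}$$

Let $K$ be a symmetric set of index pairs outside which the Jacobian vanishes. We assume that $K$ contains the diagonal and, to exclude a trivial case, at least one other pair. Put

$$\mathcal V=\{B=B^T: B_{ij}=0 \text{ for } (i,j)\notin K\},\qquad \mathcal Q(y,s)=\{B: Bs=y\}.$$

We write $i\sim j$ if $(i,j)\in K$ and $i\ne j$. This defines the graph of $K$. Row $i$ of $K$ has $m_i$ elements, and $m=\max_i m_i$. Vector norms are Euclidean.

After a step $s$ from $x$, a quasi-Newton method replaces its Jacobian approximation $B\in\mathcal V$ by a matrix $B_+$. With $y=F(x+s)-F(x)$, the least change secant update is the solution of

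$$\min\{\|B_+-B\|: B_+\in\mathcal V\cap\mathcal Q(y,s)\}. \tag{1.2}$$

Marwil [7] and Toint [12] solved (1.2) in the Frobenius norm. Let

$$b=y-Bs,\qquad \sigma_i=\sum_{j:(i,j)\in K}s_j^2 .$$

Their update adds $u_is_j+s_iu_j$ to element $(i,j)\in K$, where

$$Gu=b,\qquad G\in\mathcal V,\qquad G_{ij}=\delta_{ij}\sigma_i+s_is_j\quad\text{for }(i,j)\in K. \tag{1.3}$$

Each iteration therefore involves a second linear system, with the same size and pattern as the system for the step.

Steihaug [10] showed that the iterated projections converging to this update are stationary iterative methods for (1.3). He proved that any positive number of them gives local and superlinear convergence. The truncated updates lie in $\mathcal V$, but in general not in $\mathcal Q(y,s)$. For the iteration based on Schubert's update [9], each sweep reduces the distance to the exact update by the factor $1-1/m$ or better.

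We ask how far this can be improved. Can the work of a single sweep give an exact least change secant update, and if so, at what price?

It can, provided the norm in (1.2) is chosen properly. Consider

$$
\begin{aligned}
u_i&=\frac{b_i}{\sigma_i+m_is_i^2}\qquad (u_i=0\text{ if }\sigma_i=0),\\
(B_+)_{ij}&=B_{ij}+u_is_j+s_iu_j\qquad (i\sim j),\\
(B_+)_{ii}&=B_{ii}+(m_i+1)u_is_i-\sum_{j\sim i}u_js_j .
\end{aligned} \tag{1.4}
$$

This takes $O(|K|)$ operations.

In Section 2, we will show that (1.4) solves (1.2) in an inner product norm that depends only on $K$. We will also find every inner product for which the analogue of (1.3) is always diagonal. In Section 3, we will prove local and superlinear convergence under the assumptions of [10] and discuss related updates.

In Section 4, we will determine the price. We bound from below the distortion of every such norm relative to the Frobenius norm, and we show that the radius of convergence must shrink correspondingly. We then prove a lower bound on error growth for all sparse and symmetric secant updates of limited range, whether or not they come from a norm. Each bound is attained up to an absolute constant.

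## 2. Least Change Updates in Closed Form

Every inner product on $\mathcal V$ has the form

$$\langle E,E'\rangle_T=\langle T^{-1}E,E'\rangle_F ,$$

where $T:\mathcal V\to\mathcal V$ is self-adjoint and positive definite in the Frobenius inner product. Let $\kappa=\kappa(T)$ be the ratio of its largest and smallest eigenvalues. Scaling $T$ changes neither $\kappa$ nor the solution of (1.2). We call $T$ *normalized* if its smallest eigenvalue is $1$. In that case

$$\|E\|_T\le\|E\|_F\le\sqrt\kappa\,\|E\|_T . \tag{2.1}$$

Let $P$ be the operator that sets the elements outside $K$ to zero, and let

$$X(u,s)=P(us^T+su^T).$$

For $E\in\mathcal V$ we have

$$\langle X(u,s),E\rangle_F=2u^TEs. \tag{2.2}$$

Define the $n$ by $n$ matrix $G_T(s)$ by $G_T(s)u=[TX(u,s)]s$. By (2.2),

$$v^TG_T(s)u=\tfrac12\langle X(v,s),TX(u,s)\rangle_F , \tag{2.3}$$

so $G_T(s)$ is symmetric and positive semidefinite. For $T=I$ it is the matrix in (1.3). The first lemma is the usual projection argument [2].

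**Lemma 2.1:** Let $B\in\mathcal V$ and $M\in\mathcal V\cap\mathcal Q(y,s)$. Then $G_T(s)u=b$ is consistent. For any solution $u$, the matrix $B_+=B+TX(u,s)$ is the unique solution of (1.2) in the norm $\|\cdot\|_T$, and

$$\|B_+-M\|_T^2+\|B_+-B\|_T^2=\|B-M\|_T^2 . \tag{2.4}$$

**Proof.** By (2.2), $\langle TX(u,s),E\rangle_T=2u^TEs$. Hence the matrices $TX(u,s)$, $u\in\mathbb R^n$, form the $T$-orthogonal complement of $\mathcal N=\{E\in\mathcal V:Es=0\}$. The projection of $B$ onto $M+\mathcal N$ is therefore the unique matrix of the form $B+TX(u,s)$ that satisfies the secant equation. That equation reads $G_T(s)u=b$, and (2.4) is the Pythagorean identity. ∎

Let $w_{ij}=w_{ji}>0$ for $(i,j)\in K$, and let $w_{ij}=0$ otherwise. Define the matrix $H$ by

$$H_{ii}=w_{ii},\qquad H_{ij}=-w_{ij}\quad(i\ne j).$$

We call the weights *admissible* if $H$ is positive definite. Let $\operatorname{dg}E$ be the vector of diagonal elements of $E$, and define $T_w$ by

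$$(T_wE)_{ij}=w_{ij}E_{ij}\quad(i\ne j),\qquad \operatorname{dg}(T_wE)=\tfrac12H\operatorname{dg}E. \tag{2.5}$$

This operator is self-adjoint. It is positive definite exactly when the weights are admissible, and its norm is then given by

$$\|E\|_{T_w}^2=\sum_i\sum_{j\sim i}\frac{E_{ij}^2}{w_{ij}}+2(\operatorname{dg}E)^TH^{-1}(\operatorname{dg}E). \tag{2.6}$$

**Theorem 2.2:** Let $T$ be self-adjoint and positive definite. Then $G_T(s)$ is diagonal for every $s$ if and only if $T=T_w$ for admissible weights $w$. In that case

$$G_T(s)=\operatorname{diag}(\gamma_1,\dots,\gamma_n),\qquad \gamma_i=\sum_jw_{ij}s_j^2 . \tag{2.7}$$

**Proof.** Let $\Delta=T_wX(u,s)$. By (2.5),

$$\Delta_{ij}=w_{ij}(u_is_j+s_iu_j)\quad(i\ne j),\qquad \Delta_{ii}=w_{ii}u_is_i-\sum_{j\sim i}w_{ij}u_js_j . \tag{2.8}$$

Hence

$$(\Delta s)_i=\sum_{j\sim i}w_{ij}(u_is_j^2+s_iu_js_j)+w_{ii}u_is_i^2-\sum_{j\sim i}w_{ij}s_iu_js_j=\gamma_iu_i ,$$

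which is (2.7). This computation does not use admissibility.

Conversely, assume that $G_T(s)$ is always diagonal, and consider

$$q(u,s)=u^TG_T(s)u=\tfrac12\langle X(u,s),TX(u,s)\rangle_F .$$

This polynomial is a quadratic form in each of $u$ and $s$. None of its monomials contains $u_iu_j$ with $i\ne j$. Since $q(u,s)=q(s,u)$, none contains $s_is_j$ with $i\ne j$ either. Thus

$$q(u,s)=\sum_{i,j}w_{ij}u_i^2s_j^2,\qquad w_{ij}=q(e_i,e_j)=w_{ji},$$

where $e_i$ is the $i$th unit vector. The matrix $X(e_i,e_j)$ is nonzero exactly when $(i,j)\in K$. So $w_{ij}$ is positive on $K$ and zero elsewhere. By the first part, $T_w$ gives the same polynomial $q$.

On the space of all symmetric matrices, define the symmetric bilinear form

$$\phi(A,A')=\langle PA,(T-T_w)PA'\rangle_F .$$

We have shown that $\phi(A,A)=0$ whenever $A=us^T+su^T$. The choice $u=(a+c)/2$, $s=a-c$ gives $A=aa^T-cc^T$. Taking $c=0$ shows that $\phi(aa^T,aa^T)=0$ for all $a$. Expanding the general case then gives $\phi(aa^T,cc^T)=0$ for all $a,c$. These matrices span the symmetric matrices, so $\phi=0$ and $T=T_w$. The weights are admissible because $T$ is positive definite. ∎

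**Corollary 2.3:** Let $B\in\mathcal V$ and $\mathcal V\cap\mathcal Q(y,s)\ne\emptyset$. For admissible weights, the solution of (1.2) in the norm (2.6) is $B+\Delta$. Here $\Delta$ is given by (2.8), with $u_i=b_i/\gamma_i$ if $\gamma_i>0$ and $u_i=0$ otherwise.

Let $\rho$ be the spectral radius of the adjacency matrix of the graph of $K$. The following weights are admissible, give a normalized $T_w$, and satisfy the stated bounds:

$$w_{ij}=1\ \ (i\sim j),\qquad w_{ii}=m_i+1,\qquad \kappa\le m; \tag{2.9}$$

$$w_{ij}=1\ \ (i\sim j),\qquad w_{ii}=\rho+2,\qquad \kappa\le1+\rho. \tag{2.10}$$

The update for (2.9) is (1.4).

**Proof.** The formula follows from Lemma 2.1 and Theorem 2.2. For both choices, $T_w$ is the identity on matrices with zero diagonal. For (2.9), Gershgorin's theorem places the eigenvalues of $H$ in $[2,2m]$. For (2.10) they lie in $[2,2\rho+2]$. ∎

Recall that $1\le\rho\le m-1$. Thus the norm for (1.4) is within a factor $\sqrt3$ of the Frobenius norm for tridiagonal matrices, and within $\sqrt5$ for the five point stencil, for every $n$.

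The essential feature of (2.6) is that it couples the diagonal elements. Write $H=cI-N$ with $c>\lambda_{\max}(H)$. The elements of $N$ are nonnegative, and the Neumann series shows that $(H^{-1})_{ij}>0$ for $i\sim j$. So (2.6) is never a weighted sum of squares of the elements.

Nor is (2.6) a weighted Frobenius norm $(\operatorname{trace}ZEZE)^{1/2}$ with $Z$ positive definite. In such a norm, for $i\sim j$, the inner products of $e_ie_i^T$ with $e_ie_j^T+e_je_i^T$ and with $e_je_j^T$ are $2Z_{ii}Z_{ij}$ and $Z_{ij}^2$. In (2.6) the first is zero and the second is positive. By Theorem 2.2, neither of these customary families contains a norm whose system is always diagonal.

## 3. Local and Superlinear Convergence

We use the assumptions of [10].

1. $F$ is continuously differentiable in an open convex set $\Omega$ containing a solution $x^*$ of (1.1).
2. $F'(x)\in\mathcal V$ for all $x\in\Omega$.
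3. $J=F'(x^*)$ is nonsingular.
4. There are $L\ge0$ and $0<p\le1$ such that $\|F'(x)-J\|_F\le L\|x-x^*\|^p$ in $\Omega$.

In this section $T=T_w$ is normalized, $w$ is admissible, and $B_+$ is the update of Corollary 2.3.

**Lemma 3.1:** Let $B\in\mathcal V$, let $x,x+s\in\Omega$ with $s\ne0$, and let $y=F(x+s)-F(x)$. Suppose that $\omega\ge L\max\{\|x-x^*\|,\|x+s-x^*\|\}^p$. Then $\mathcal V\cap\mathcal Q(y,s)\neq\emptyset$ and

$$\|B_+-J\|_T\le\|B-J\|_T+2\omega, \tag{3.1}$$

$$\frac{\|y-Bs\|^2}{\kappa\|s\|^2}\le\|B-J\|_T^2-\|B_+-J\|_T^2+2\omega\|B_+-B\|_T . \tag{3.2}$$

**Proof.** The matrix $M=\int_0^1F'(x+ts)\,dt$ lies in $\mathcal V\cap\mathcal Q(y,s)$, and $\|M-J\|_T\le\|M-J\|_F\le\omega$. Now (3.1) follows from (2.4) and the triangle inequality. Expanding (2.4) about $J$ gives

$$\|B_+-B\|_T^2=\|B-J\|_T^2-\|B_+-J\|_T^2+2\langle B_+-B,M-J\rangle_T .$$

Since $\|y-Bs\|=\|(B_+-B)s\|\le\sqrt\kappa\,\|B_+-B\|_T\|s\|$, we obtain (3.2). ∎

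As in [10], the steps may be inexact. Given $x_0$ and $B_0\in\mathcal V$, repeat the following for $k=0,1,\dots$, stopping if $F(x_k)=0$:

$$
\begin{aligned}
&\text{Choose } s_k \text{ with } \|B_ks_k+F(x_k)\|\le\eta_k\|F(x_k)\|.\\
&\text{Set } x_{k+1}=x_k+s_k \text{ and } y_k=F(x_{k+1})-F(x_k).\\
&\text{Compute } B_{k+1} \text{ from Corollary 2.3.}
\end{aligned} \tag{3.3}
$$

**Theorem 3.2:** Let assumptions 1–4 hold and let $0\le\eta_k\le\eta<\theta<1$. There are $\varepsilon>0$ and $\delta>0$, with $\delta$ depending only on $\|J^{-1}\|_2$, $\eta$ and $\theta$, such that the following holds. If

$$\|x_0-x^*\|\le\varepsilon,\qquad \|B_0-J\|_F\le\delta/\sqrt\kappa ,$$

then (3.3) is well defined, the matrices $B_k$ and $B_k^{-1}$ are bounded, and

$$\|J(x_{k+1}-x^*)\|\le\theta\|J(x_k-x^*)\|. \tag{3.4}$$

If also $\eta_k\to0$, then the iterates reach $x^*$ or converge to it Q-superlinearly.

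**Proof.** We follow the bounded deterioration argument of [1], keeping track of $\kappa$. Let $\mu=\|J^{-1}\|_2$ and $t_k=\|J(x_k-x^*)\|$. Choose $0<\tau\le\frac12$ with

$$\tau+(1+\tau)\,[\eta+2\tau(1+\eta)]\le\theta .$$

Put $\delta=\tau/(2\mu)$ and $\omega_k=L(\mu\theta^kt_0)^p$. Take $\varepsilon$ so small that the closed ball of radius $\mu t_0$ about $x^*$ lies in $\Omega$ and

$$L\mu^{1+p}t_0^p\le\tau,\qquad 2\sqrt\kappa\sum_{k\ge0}\omega_k\le\delta .$$

We show by induction that

$$t_k\le\theta^kt_0,\qquad \|B_k-J\|_T\le\delta/\sqrt\kappa+2\sum_{i<k}\omega_i . \tag{3.5}$$

This holds for $k=0$. If it holds for $k$, then $\|B_k-J\|_F\le2\delta=\tau/\mu$, and so $\|B_k^{-1}\|_2\le2\mu$. Moreover

$$\|F(x_k)-J(x_k-x^*)\|\le L(\mu t_k)^{1+p}\le\tau t_k .$$

Hence $\|F(x_k)\|\le(1+\tau)t_k$ and $\|s_k\|\le2\mu(1+\eta)(1+\tau)t_k$. Inserting these bounds in

$$J(x_{k+1}-x^*)=[J(x_k-x^*)-F(x_k)]+[F(x_k)+B_ks_k]+(J-B_k)s_k \tag{3.6}$$

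gives (3.4). Inequality (3.1) with $\omega=\omega_k$ completes the induction.

Since $\|F(x_k)\|\ge(1-\tau)t_k$, the method can stop only at $x^*$. Suppose that it does not stop. By (3.5), $\|B_{k+1}-B_k\|_T\le4\delta$, so summing (3.2) gives

$$\sum_{k\ge0}\frac{\|y_k-B_ks_k\|^2}{\|s_k\|^2}<\infty .$$

Also $\|y_k-Js_k\|\le\omega_k\|s_k\|$. Therefore $\|(J-B_k)s_k\|=o(t_k)$. If $\eta_k\to0$, all three terms in (3.6) are $o(t_k)$. ∎

The closest earlier results give up either the secant equation or the closed form. Steihaug truncates iterated projections, including those of Marwil [7] and Powell [8], in [10], and he truncates preconditioned conjugate gradients in [11]. Both leave a residual in the secant equation. Lucia's update [6] is in closed form, but it does not satisfy the secant equation at every iteration. Toint's update in a nondiagonally weighted norm [13] satisfies it, but still needs a sparse linear system.

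Fletcher's update [4] preserves positive definiteness, which we do not claim for (1.4), but it requires solving nonlinear equations. The partitioned updates of Griewank and Toint [5] are explicit and satisfy the secant equation. They need a separate gradient difference for each element function, whereas (1.4) uses only $s$ and $y$.

Once the inner product is known, convergence with exact steps also falls under the fixed scale theory of Dennis and Walker [3]. What is new here is the existence of the inner product.

## 4. Lower Bounds

We first show that (2.10) is close to the best choice for every pattern, and that the factor $1/\sqrt\kappa$ in Theorem 3.2 reflects a real loss. Let $z\ge0$ be a unit eigenvector of the adjacency matrix for the eigenvalue $\rho$.

**Theorem 4.1:** Let $T$ define an inner product for which $G_T(s)$ is diagonal for every $s$.

(a) We have $\kappa(T)\ge1+\rho/2$.

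(b) Let $\rho>12$ and $F(x)=x$. There are $x_0$ arbitrarily close to $x^*=0$ and a positive definite $B_0\in\mathcal V$ with

$$\|B_0-I\|_F\le\sqrt{12/\rho},$$

such that one exact step of (3.3) gives $x_1\ne0$ and a singular matrix $B_1$.

**Proof.** By Theorem 2.2, $T=T_w$. Normalize $T$, so that $w_{ij}\ge1$ for $i\sim j$ and $H\succeq2I$. Then

$$2\le z^THz\le\sum_iw_{ii}z_i^2-\rho .$$

Hence $2\kappa\ge\lambda_{\max}(H)\ge\max_iw_{ii}\ge\rho+2$, which proves (a).

Since $z^THz>0$, there is an $i$ with $z_i>0$ and $(Hz)_i>0$. This index has a neighbor, because $\sum_{k\sim i}z_k=\rho z_i>0$. Let $j\sim i$ minimize $w_{ij}$. Then

$$w_{ii}z_i>\sum_{k\sim i}w_{ik}z_k\ge w_{ij}\rho z_i ,$$

so $a=w_{ii}/w_{ij}>\rho$. Put

$$s=e_j+a^{-1/2}e_i,\qquad E=e_ie_j^T+e_je_i^T-a^{-1/2}e_je_j^T .$$

Then $Es=e_i$, $\|E\|_F^2\le3$ and $\gamma_i=2w_{ij}$.

Let $B_0=I+tE$ and $x_0=-B_0s$. The step $s$ gives $x_1=b=-te_i$ and $u=-te_i/(2w_{ij})$. By (2.8), $B_1=I+tE'$, where $E'$ is symmetric, does not depend on $t$, and has $E'_{ii}=-\sqrt a/2$. So $E'$ has an eigenvalue $\lambda\le-\sqrt a/2$.

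Choose $t=-1/\lambda$. Then $B_1$ is singular, and

$$\|B_0-I\|_F\le2\sqrt{3/a}<\sqrt{12/\rho}<1 .$$

Multiplying $x_0$ by a small positive constant does not change $B_1$. ∎

For $F(x)=x$ and exact steps, Theorem 3.2 with (2.10) gives a radius of convergence in $\|B_0-I\|_F$ of at least an absolute constant times $(1+\rho)^{-1/2}$. By (b), no inner product with a diagonal system improves this order.

The next result covers the range between a diagonal system and the system (1.3). Let $\chi(T)$ be the infimum of the numbers $\chi\geq 1$ such that, for every $s$, some diagonal matrix $D$ satisfies

$$\chi^{-1}D\preceq G_T(s)\preceq D. \tag{4.1}$$

Let $D^+$ denote the pseudoinverse. Under (4.1), the stationary iteration $u\leftarrow u+D^+(b-G_T(s)u)$ reduces the $T$-distance from $B+TX(u,s)$ to the least change update by the factor $1-1/\chi$ or better. The factor $1-1/m$ in [10] corresponds to $T=I$ and $D=2\operatorname{diag}(\sigma_i)$.

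**Theorem 4.2:** If the graph of $K$ is bipartite, then every inner product on $\mathcal V$ satisfies

$$\kappa(T)\,\chi(T)\ge1+\rho .$$

Equality is attained for every prescribed value of $\kappa(T)$ in $[1,1+\rho]$. In particular, (2.10) then has the smallest $\kappa$ among all inner products with a diagonal system.

**Proof.** Normalize $T$. Let $s_i=\sqrt{z_i}$, and obtain $u$ from $s$ by changing the signs on one side of the bipartition. Then

$$\|X(s,s)\|_F^2=4\sum_{(i,j)\in K}z_iz_j=4(1+\rho).$$

The matrix $X(u,s)$ is diagonal with elements $\pm2z_i$, so $\|X(u,s)\|_F^2=4$. If (4.1) holds, then (2.3) gives

$$2(1+\rho)\le s^TG_T(s)s\le s^TDs=u^TDu\le\chi\,u^TG_T(s)u\le2\chi\kappa .$$

For equality, take $w$ from (2.10) and put $T=(1-t)I+tT_w$ with $0\le t\le1$. The eigenvalues of $T_w$ lie in $[1,1+\rho]$. Hence $\kappa(T)\le1+t\rho$ and

$$\frac{1+t\rho}{1+\rho}\,T_w\preceq T\preceq T_w .$$

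By (2.3), the choice $D=G_{T_w}(s)$ shows that $\chi(T)\le(1+\rho)/(1+t\rho)$. The lower bound forces equality in both estimates. ∎

If, in addition, every row has $m$ elements, then $1+\rho=m$. The best factor $1-1/\chi$ is then exactly $1-\kappa/m$ for $1\le\kappa\le m$. The result of [10] and the update (1.4) are the two endpoints.

We now drop the assumption that the update comes from a norm. A *secant rule* assigns a matrix $B_+\in\mathcal V\cap\mathcal Q(y,s)$ to each $B\in\mathcal V$, $s\ne0$ and $y$ for which this set is nonempty. No linearity or continuity is assumed.

The rule has *range* $\ell$ if, for fixed $B$ and $s$, element $(i,j)$ of $B_+$ depends only on those $b_k$ for which $k$ is within graph distance $\ell$ of $i$ or $j$. The dependence on $B$ and $s$ is unrestricted. The *growth factor* of the rule is the least $\Lambda\le\infty$ such that

$$\|B_+-M\|_F\le\Lambda\|B-M\|_F\qquad\text{whenever } M\in\mathcal V\cap\mathcal Q(y,s). \tag{4.2}$$

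A fixed number of sweeps of Marwil's iteration has bounded range and satisfies (4.2) with $\Lambda=1$ [10, Lemma 2.2], but it is not a secant rule. The update (1.4) is a secant rule of range $1$, and $\Lambda\le\sqrt m$ by (2.1) and (2.4).

**Theorem 4.3:** Let $d\ge2$. Divide $n=d^2$ indices into groups $C_1,\dots,C_d$ of size $d$, and let $i\sim j$ exactly when $i$ and $j$ lie in consecutive groups. Thus $m\le2d+1$. Every secant rule of range $\ell$ for this pattern satisfies

$$\Lambda\ge\max\Big\{1,\ \frac{\sqrt d}{8(2\ell+1)}\Big\}.$$

**Proof.** Assume that $\Lambda<\infty$. Fix $B=I$ and $s=(1,\dots,1)^T$. Every residual $b$ can occur, since $\operatorname{diag}(b)s=b$. Write $\Delta(b)=B_+-B$. Taking $M=B+E$ in (4.2) gives

$$\|\Delta(Es)\|_F\le(1+\Lambda)\|E\|_F,\qquad E\in\mathcal V. \tag{4.3}$$

In particular $\Delta(0)=0$. Since $\dim\mathcal V>n$, some nonzero $E\in\mathcal V$ has $Es=0$, and (4.2) then shows that $\Lambda\ge1$. Put $h=2\ell+1$. We may now assume that $8h<\sqrt d$.

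Let $b^*_i=(-1)^k$ for $i\in C_k$, and let $\Delta^*=\Delta(b^*)$. Define

$$g_k=(-1)^k\sum_{i\in C_k}\Delta^*_{ii},\qquad f_k=(-1)^k\sum_{i\in C_k}\sum_{j\in C_{k+1}}\Delta^*_{ij}.$$

Adding the equations $(\Delta^*s)_i=b_i^*$ over $i\in C_k$ gives

$$g_k+f_k-f_{k-1}=d,\qquad 1<k<d. \tag{4.4}$$

We will bound the left side by showing that $b^*$ agrees locally with the residual of a small matrix. Let $c$ be an integer with $h<c<d-h$. Let $E^c\in\mathcal V$ have all elements between $C_k$ and $C_{k+1}$ equal to $(-1)^k(k-c)/d$ for $|k-c|\le h$, and all other elements zero. Then

$$\|E^c\|_F^2=2\sum_{|t|\le h}t^2\le4h^3 .$$

For $i\in C_k$ with $c-h<k\le c+h$,

$$(E^cs)_i=(-1)^k(k-c)+(-1)^{k-1}(k-1-c)=b_i^* .$$

If $|k-c|\le\ell$, every index within distance $\ell$ of $C_k\cup C_{k+1}$ lies in one of the groups $C_{c-h+1},\dots,C_{c+h}$. The elements that enter $g_k$ and $f_k$ are therefore the same in $\Delta^*$ and in $\Delta(E^cs)$.

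By (4.3), $\|\Delta(E^cs)\|_F\le2(1+\Lambda)h^{3/2}$. The sum of these $g_k$ involves $hd$ diagonal elements. Each $f_k$ involves $d^2$ elements, each of which occurs twice in the matrix. The Cauchy–Schwarz inequality gives

$$\Big|\sum_{|k-c|\le\ell}g_k\Big|\le2(1+\Lambda)h^2\sqrt d,\qquad |f_{c+\ell}|\le\sqrt2\,(1+\Lambda)h^{3/2}d. \tag{4.5}$$

Let $N=\lceil\sqrt{2d}\,\rceil$ and $c_\nu=(\nu+2)h$ for $\nu=0,\dots,N$. Since $\sqrt d>8h$, we have $N\le2\sqrt d$ and $c_N+h=(N+3)h<d$. So (4.5) applies to every $c_\nu$.

The intervals $|k-c_\nu|\le\ell$, $\nu=1,\dots,N$, partition the integers $c_0+\ell<k\le c_N+\ell$. Sum (4.4) over these $k$. The terms $f_k-f_{k-1}$ telescope to $f_{c_N+\ell}-f_{c_0+\ell}$, and (4.5) yields

$$Nhd\le(1+\Lambda)\big(2Nh^2\sqrt d+2\sqrt2\,h^{3/2}d\big)\le4(1+\Lambda)Nh^2\sqrt d .$$

Hence $2\Lambda\ge1+\Lambda\ge\sqrt d/(4h)$. ∎

Thus (1.4) has the best possible worst case growth, up to a constant, among all secant rules of range $1$. To attain the bound for larger $\ell$, we apply a standard Chebyshev residual polynomial to (1.3) and then finish with (1.4).

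**Theorem 4.4:** For every pattern $K$ and every $\ell\ge1$, there is a secant rule of range $\ell$ with

$$\Lambda\le1+\frac{\sqrt m}{2\ell-1}.$$

**Proof.** Let $T=T_w$ with the weights (2.9), and put $G=G_I(s)$ and $\Gamma=G_T(s)$. Since $I\preceq T\preceq mI$, (2.3) gives $G\preceq\Gamma\preceq mG$. If $\gamma_i=0$, then $b_i=0$ and $X(e_i,s)=0$, so we omit that equation and unknown. Now $\Gamma$ is diagonal and positive definite, and

$$Z=\Gamma^{-1/2}G\Gamma^{-1/2}\quad\text{satisfies}\quad0\prec Z\preceq I .$$

Let $\pi$ be the polynomial of degree $\ell-1$ defined by

$$\pi(\sin^2\varphi)=\frac{\sin((2\ell-1)\varphi)}{(2\ell-1)\sin\varphi}.$$

Then $\pi(0)=1$. For $0\le t\le1$ we have $|\pi(t)|\le1$ and $t\,\pi(t)^2\le(2\ell-1)^{-2}$. With $u^*=G^{-1}b$, define

$$u=[I-\pi(\Gamma^{-1}G)]u^*,\qquad v=\Gamma^{-1}(b-Gu),\qquad B_+=B+X(u,s)+TX(v,s).$$

The secant equation holds because $Gu+\Gamma v=b$. Since $\pi(0)=1$, both $u$ and $v$ are obtained by applying polynomials in $\Gamma^{-1}G$ of degree at most $\ell-1$ to $\Gamma^{-1}b$. As $G\in\mathcal V$, (2.8) shows that the rule has range $\ell$.

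Let $M\in\mathcal V\cap\mathcal Q(y,s)$. Then $M-B=X(u^*,s)+R$ with $Rs=0$. By (2.2), $R$ is Frobenius orthogonal to every $X(\cdot,s)$. Put $\xi=\Gamma^{1/2}u^*$. By (2.3),

$$\|X(u^*-u,s)\|_F^2=2\xi^TZ\pi(Z)^2\xi\le2\xi^TZ\xi=\|X(u^*,s)\|_F^2 .$$

Hence $\|B+X(u,s)-M\|_F\le\|B-M\|_F$. Finally, $\Gamma^{1/2}v=Z\pi(Z)\xi$ and $T^2\preceq mT$, so

$$\|TX(v,s)\|_F^2\le2m\,v^T\Gamma v=2m\,\xi^TZ^2\pi(Z)^2\xi\le\frac{m}{(2\ell-1)^2}\|B-M\|_F^2 .$$

The triangle inequality completes the proof. ∎

Theorems 4.3 and 4.4 determine the best growth factor for range $\ell\ge1$, in the worst case over patterns with at most $m$ elements per row. It is of order $1+\sqrt m/\ell$. These two theorems concern a single update. For $\ell=1$ the rule of Theorem 4.4 is (1.4), and Theorem 3.2 applies. For $\ell>1$ we have not shown that repeated use of that rule is locally convergent.
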